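# Nonparametric tensor estimation with dependent inputs: sharp lower bounds and adaptive optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of a sum of products of $K$ functions from reproducing kernel Hilbert spaces, with bounded kernels, Gaussian noise, and fixed order, rank and radius. Kanagawa et al. (2016) proved the rate $n^{-1/(1+s)}$, where $s$ is a complexity exponent of the individual factors, and a matching lower bound for independent inputs. We determine how much dependence among the inputs can improve this rate. If the kernels are bounded below on the diagonal and their marginal eigenvalues are of order $j^{-1/s}$, no joint distribution admits a rate faster than $n^{-(1+(K-1)s)/(1+Ks)}$. This exponent and every intermediate one occur for Matérn kernels. For every input distribution, we also show that the tempered Gaussian process tensor estimator, with truncated draws, attains every polynomial rate that any estimator attains. For matrix covariates that need not have rank one, this adaptivity holds down to the rate $n^{-2/3}$ and can fail for every faster polynomial rate.

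## 1. Introduction

Nonparametric tensor models describe an interaction among several data sources by a short sum of products, with one unknown function for each source (Signoretto et al., 2013). The sources are seldom independent. In a recommendation system, for example, unusual items may be chosen mainly by unusual users.

Kanagawa et al. (2016) placed a scaled Gaussian process prior on each factor. They proved the empirical risk bound $O(n^{-1/(1+s)})$, where $\epsilon^{-2s}$ bounds the metric entropy of each factor class. That bound permits any dependence among the inputs, whereas their minimax lower bound assumes independence. This leaves two questions. How fast can the optimal rate be under dependence? Does their estimator attain it?

We answer both for correctly specified models with bounded kernels and Gaussian noise.

* **A lower bound for all joint distributions.** Suppose that the kernels are bounded below on the diagonal and have marginal eigenvalues of order $j^{-1/s}$. Then the minimax risk is at least of order $n^{-(1+(K-1)s)/(1+Ks)}$. Theorem 3 also treats unequal exponents.
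* **Sharpness.** Every exponent between this one and $1/(1+s)$ occurs (Theorem 4). For sufficiently smooth Matérn kernels and three Cauchy inputs, the minimax rate is $n^{-2/3}$ under independence and $n^{-4/5}$ under the multivariate Cauchy distribution.
* **Optimality for each distribution.** After truncation of its draws, the Gaussian process estimator attains every attainable polynomial rate. It loses no logarithmic factor and needs no knowledge of the input distribution. The attainable exponents are those of the hardest problem in which all factors but one are known (Theorems 1 and 2).
* **The limit of this adaptivity.** For general matrix covariates, the same estimator can have a rate arbitrarily close to $n^{-2/3}$ while the minimax risk is $O(\log n/n)$ (Theorem 5).

The usual analysis applies Gaussian small ball estimates to one factor and bounds the others in the supremum norm. This discards the dependence. Retaining it is difficult because a product of Gaussian processes is not Gaussian, and its factors lie outside the Hilbert balls that define the minimax problem. Our main tool is a dimension-free spectral comparison between Gaussian factors and factors of unit norm (Lemmas A.1 and A.2).

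## 2. Problem formulation

We observe
$$
y_i=f^*(x_i)+\epsilon_i\quad(i=1,\dots,n),\qquad f^*(x)=\sum_{r=1}^{d^*}\prod_{k=1}^K f_r^{*(k)}(x^{(k)}).\tag{1}
$$
The inputs $x_i$ are i.i.d. from an arbitrary distribution $P$ on $\mathcal X_1\times\dots\times\mathcal X_K$. The noise is i.i.d. $N(0,\sigma^2)$ with $\sigma>0$, independent of the inputs. We write $P_n$ for the empirical distribution, and $\|\cdot\|_P$ and $\|\cdot\|_n$ for the norms of $L_2(P)$ and $L_2(P_n)$.

The factor $f_r^{*(k)}$ belongs to a separable reproducing kernel Hilbert space (RKHS) $\mathcal H_{r,k}$ with a measurable kernel $\mathsf k_{r,k}$. Its feature map is $\phi_{r,k}(x)=\mathsf k_{r,k}(x^{(k)},\cdot)$.

Fix $R\ge1$. Let $\mathscr F$ be the class of functions of the form (1) whose factors have RKHS norm at most $R$. The minimax risk is
$$
\mathfrak M_n(P)=\inf_{\hat g}\sup_{f^*\in\mathscr F}\mathrm E\|\hat g-f^*\|_P^2,
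$$
where the estimator $\hat g$ may depend on $P$. In asymptotic statements, $K$, $d^*$, $R$ and $\sigma$ are fixed. The $j$-th largest eigenvalue of a positive compact operator $T$ is denoted by $\mu_j(T)$.

**Relation to linear tensor regression.** Model (1) is linear regression with a low rank coefficient tensor and, when the kernels do not depend on $r$, the rank one covariate $\phi_1(x)\otimes\dots\otimes\phi_K(x)$. Section 6.2 examines covariates of higher rank.

## 3. The Gaussian process tensor estimator

### 3.1. The prior

We use the prior $\Pi$ of Kanagawa et al. (2016). The rank $d\in\{1,\dots,d_{\max}\}$ has probability proportional to $\xi^d$, where $0<\xi<1$ and $d_{\max}\ge d^*$. The scales $\lambda_{r,k}$ are independent standard exponential variables. Given these, the factors are independent centered Gaussian processes with covariances $\mathsf k_{r,k}/\lambda_{r,k}$, of which we take jointly measurable versions. Thus, in any orthonormal basis of $\mathcal H_{r,k}$, a factor has independent $N(0,1/\lambda_{r,k})$ coefficients.

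### 3.2. The posterior and its mean

For a temperature $\beta$, the posterior is
$$
\Pi_n(\mathrm df)\propto\exp\Big\{-\frac1\beta\sum_{i=1}^n(y_i-f(x_i))^2\Big\}\Pi(\mathrm df).
$$
For the empirical risk we use the original estimator $\hat f=\int f\,\mathrm d\Pi_n$. For the population risk we fix $M\ge d^*R^K$ and use
$$
\tilde f=\int f^M\,\mathrm d\Pi_n,\qquad f^M=\max\{-M,\min\{f,M\}\}.
$$

## 4. Convergence rate analysis

All proofs are given in the supplementary material.

### 4.1. Upper bound for an arbitrary input distribution

The following condition is in force throughout.

**Assumption 1.** *All kernels satisfy $\mathsf k_{r,k}(x,x)\le1$, and $\beta\ge4\sigma^2$.*

Fixing all factors of a component except the $k$-th gives a kernel regression problem with covariance operator
$$
T_{r,k,h}=\int\prod_{l\ne k}h_l(x^{(l)})^2\;\phi_{r,k}(x)\otimes\phi_{r,k}(x)\,\mathrm dP(x).
$$
We call this operator a *slice* if $r\le d^*$ and $\|h_l\|_{\mathcal H_{r,l}}\le1$ for all $l\ne k$. Our measure of complexity is
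$$
\nu_j(P)=\sup_{\text{slices }T}\mu_j(T).
$$

**Theorem 1.** *Suppose that Assumption 1 holds, and let $b>1$ and $A\ge1$. There is a constant $C$, depending only on $A,b,K,R,\beta,\xi$, such that the following hold for all $f^*\in\mathscr F$.*

1. *If $\nu_j(P)\le Aj^{-b}$ for all $j$, then $\mathrm E\|\tilde f-f^*\|_P^2\le Cd^*M^2n^{-b/(b+1)}$.*
2. *If a fixed design satisfies $\nu_j(P_n)\le Aj^{-b}$ for all $j$, then $\mathrm E\|\hat f-f^*\|_n^2\le Cd^*n^{-b/(b+1)}$.*

Every slice is dominated by the marginal operator $\Sigma_{r,k}=\int\phi_{r,k}\otimes\phi_{r,k}\,\mathrm dP$, and likewise for $P_n$. An entropy bound of order $\epsilon^{-2s}$ on the factor classes therefore allows $b=1/s$. Hence part 2 recovers the exponent in Theorem 1 of Kanagawa et al. (2016), without their assumption on the supremum norm of the Gaussian processes. The gain is that $b$ can be larger than $1/s$.

### 4.2. Minimax optimality for each distribution

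**Theorem 2.** *Under Assumption 1, the following are equivalent for every $P$ and every $b>1$.*

* *(a) $\mathfrak M_n(P)=O(n^{-b/(b+1)})$.*
* *(b) $\nu_j(P)=O(j^{-b})$.*
* *(c) The metric entropy of $\mathscr F$ in $L_2(P)$ is $O(\epsilon^{-2/b})$ as $\epsilon\to0$.*
* *(d) $\sup_{f^*\in\mathscr F}\mathrm E\|\tilde f-f^*\|_P^2=O(n^{-b/(b+1)})$.*

Nothing is assumed about the marginal spectra. The lower bound in the proof varies only one factor. In the worst case, therefore, revealing all the other factors does not improve the attainable exponent.

### 4.3. Minimax lower bound for all joint distributions

We now fix the marginal distributions and allow any joint distribution compatible with them.

**Assumption 2.** *The kernels do not depend on $r$. There are $\kappa>0$ and $s_1,\dots,s_K\in(0,1)$ such that $\mathsf k_k(x,x)\ge\kappa$ for all $x$, and $\mu_j(\Sigma_k)\asymp j^{-1/s_k}$.*

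The diagonal condition holds for stationary kernels and for delta kernels on tasks. Without it, the factors could be supported on disjoint events and every product could vanish. Put
$$
s=\max_ks_k,\qquad \bar b=\frac{1-s}{s}\Big(1+\sum_{k=1}^K\frac{s_k}{1-s_k}\Big).
$$

**Theorem 3.** *Under Assumptions 1 and 2, there are $c,C>0$ such that every $P$ with the given marginals satisfies*
$$
c\,n^{-\bar b/(\bar b+1)}\le\mathfrak M_n(P)\le C\,n^{-1/(1+s)}\qquad(n\ge1).
$$
*For the product of the marginals, $\mathfrak M_n(P)\asymp n^{-1/(1+s)}$.*

When all $s_k$ equal $s$, we have $\bar b=1/s+K-1$, and the lower bound is $n^{-(1+(K-1)s)/(1+Ks)}$. The roughest factor alone determines the slowest rate, while every factor contributes to the fastest.

If each RKHS contains a function bounded away from zero, then $\nu_j(P)\asymp j^{-1/s}$ for every $P$, and dependence does not change the rate. The improvement concerns settings such as unbounded domains or infinitely many categories.

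## 5. Related work

The closest work is Kanagawa et al. (2016). Suzuki et al. (2016) obtained a rate of the same marginal form for alternating minimization. Imaizumi & Hayashi (2016) derived smoothness-based rates for a related Gaussian process estimator. Suzuki (2015) treated finite dimensional tensors and controlled the population risk by rejecting large posterior draws. Our truncation serves the same purpose.

Yang & Barron (1999) and Prasadan & Neykov (2024) characterize minimax rates through global or local entropy, and the latter work covers general bounded star-shaped classes. These results leave the entropy of $\mathscr F$ to be determined, and their estimators are built from coverings or packings of the class. For $K=1$, sharp results under general input distributions are due to Pathak et al. (2024). The link between entropy and Gaussian small ball probabilities is due to Kuelbs & Li (1993); see Mourtada (2026) for a recent refinement. Theorem 2 provides a statistical counterpart for products of Gaussian processes.

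Several ingredients of our proofs are known. The PAC-Bayesian step follows Catoni (2004) and Zhang (2006). Log-determinant bounds for a single Gaussian process appear in Seeger et al. (2008), and factorized trial distributions in Alquier & Ridgway (2020). Lemma A.1 uses anti-concentration in the spirit of Koltchinskii & Mendelson (2015). The weighted Sobolev estimates of Lemma D.1 are classical (Haroske & Triebel, 1994).

## 6. Examples

### 6.1. Matérn kernels with heavy-tailed inputs

A Matérn kernel on $\mathbb R$, normalized to equal one on the diagonal, has the Sobolev space $H^\alpha(\mathbb R)$ as its RKHS, up to an equivalent norm. Every $\alpha>1/2$ is available.

**Theorem 4.** *Let $K\ge2$, $s_1,\dots,s_K\in(0,1)$ and $b\in[1/s,\bar b]$. There are Matérn kernels and a positive density on $\mathbb R^K$ that satisfy Assumption 2 with these exponents and give $\mathfrak M_n(P)\asymp n^{-b/(b+1)}$.*

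*In particular, let $P$ be the multivariate Student distribution with $a>0$ degrees of freedom, and let all kernels be Matérn with $2\alpha>a+K$. Then*
$$
\mathfrak M_n(P)\asymp n^{-(a+K)/(a+K+1)},
$$
*whereas the product of the marginals of $P$ gives the rate $n^{-(a+1)/(a+2)}$.*

Under the Student distribution, when one coordinate is large the others are typically spread over a large region as well. A function of bounded RKHS norm must be small on most of that region. The other factors therefore damp the error in estimating the first.

### 6.2. General matrix covariates

Consider $y=\langle Z,u\otimes v\rangle+\epsilon$, where $u,v\in\ell_2$ have norm at most $R$ and $Z$ is a random matrix of Hilbert–Schmidt norm at most one. Define $\mathfrak M_n$ and $\tilde f$ as before, with $K=2$, $d^*=1$, $\beta\ge4\sigma^2$ and the same prior on the coefficients.

**Theorem 5.** *In this model, statements (a) and (d) of Theorem 2 are equivalent for every distribution of $Z$ when $1<b\le2$. For each $b\in(2,3]$, there is a distribution $P$ of $Z$ such that $\mathfrak M_n(P)=O(\log n/n)$ but, for all large $n$,*
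$$
\sup_{f^*}\mathrm E\|\tilde f-f^*\|_P^2\ge c\,n^{-b/(b+1)}(\log n)^{-4}.
$$
*Consequently, the equivalence fails for every exponent greater than two.*

Thus Theorem 2 does not follow from multilinearity and Gaussianity alone. It uses the product form of the covariates.

## 7. Conclusion and discussion

Under Assumptions 1 and 2, dependence can raise the minimax exponent from $1/(1+s)$ to $\bar b/(\bar b+1)$ and no further. The truncated Gaussian process estimator follows this improvement without being told the input distribution.

Our equivalences concern polynomial bounds valid for all sample sizes. They do not compare the two risks at each individual $n$ for irregular spectra. We have not optimized the constants in $K$, $d^*$ or $R$, and we do not treat factors outside the RKHS.

# Supplementary material

## A. Two spectral comparison lemmas

The first lemma finds a single slice that retains many eigenvalues of an averaged operator.

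**Lemma A.1.** *Let $Q$ be a finite measure. Let $\psi_1$ be a bounded measurable map into a separable Hilbert space, and let $\psi_l$ be a bounded measurable map into $\mathbb R^{D_l}$ for $2\le l\le q$. Put*
$$
B=\int\prod_{l=2}^q\|\psi_l\|^2\,\psi_1\otimes\psi_1\,\mathrm dQ,\qquad
T(u)=\int\prod_{l=2}^q\langle u_l,\psi_l\rangle^2\,\psi_1\otimes\psi_1\,\mathrm dQ.
$$
*For every $N\ge1$, there are unit vectors $u_2,\dots,u_q$ such that*
$$
\mu_N(T(u))\ge\frac{\mu_{2N}(B)}{2(4q)^{2(q-1)}D_2\cdots D_q}.
$$

*Proof.* We may assume $\mu_{2N}(B)>0$. Project $\psi_1$ onto the span of the first $2N$ eigenvectors of $B$. This can only decrease the eigenvalues of $T(u)$. It makes $B$ a $2N\times2N$ matrix with $B\succeq\mu_{2N}(B)I$.

If $u$ is uniform on the unit sphere of $\mathbb R^D$ and $e$ is a unit vector, then
$$
\Pr\big(|\langle u,e\rangle|<t/\sqrt D\big)\le t\qquad(0<t<1).
$$
Indeed, the density of $\langle u,e\rangle$ is at most $\sqrt{D/(2\pi)}$ for $D\ge3$, and the cases $D=1,2$ are direct.

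Draw each $u_l$ uniformly. Call a point $x$ *bad* if, for some $l$,
$$
|\langle u_l,\psi_l(x)\rangle|<\frac{\|\psi_l(x)\|}{4q\sqrt{D_l}}.
$$
Each point is bad with probability at most $1/4$. Let $B'$ be the contribution of the bad points to $B$. Then $\mathrm EB'\preceq B/4$, so some choice of $u$ satisfies
$$
\operatorname{tr}(B^{-1/2}B'B^{-1/2})\le N/2.
$$
At least $N$ eigenvalues of this matrix are at most $1/2$. Hence $\langle v,(B-B')v\rangle\ge\mu_{2N}(B)\|v\|^2/2$ on a subspace of dimension $N$. Finally, the definition of a bad point gives
$$
T(u)\succeq(4q)^{-2(q-1)}(D_2\cdots D_q)^{-1}(B-B').\qquad\square
$$

The second lemma removes the dimensions by reducing all the spaces simultaneously.

**Lemma A.2.** *Let $Q$ have mass at most one. Let $\phi_1,\dots,\phi_q$ be measurable maps into the unit balls of separable Hilbert spaces. Suppose that $A\ge1$, $b>q$, and*
$$
\mu_j\Big(\int\prod_{l\ne k}\langle u_l,\phi_l\rangle^2\,\phi_k\otimes\phi_k\,\mathrm dQ\Big)\le Aj^{-b}
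$$
*for all $j,k$ and all unit vectors $u_l$. Then $\bar T_k=\int\prod_{l\ne k}\|\phi_l\|^2\,\phi_k\otimes\phi_k\,\mathrm dQ$ satisfies*
$$
\mu_j(\bar T_k)\le C_{q,b}\,A\,j^{-(b-q+1)}.
$$

*Proof.* We may enlarge the Hilbert spaces to be infinite dimensional. For subspaces $E=(E_1,\dots,E_q)$ with orthogonal projections $J_l$, put
$$
V(E)=\int\prod_l\|J_l\phi_l\|^2\,\mathrm dQ,\qquad V_\infty=\int\prod_l\|\phi_l\|^2\,\mathrm dQ.
$$
Suppose that every $E_l$ has dimension $4N$, and define
$$
B_k=\int\prod_{l\ne k}\|J_l\phi_l\|^2\,J_k\phi_k\otimes J_k\phi_k\,\mathrm dQ.
$$
Lemma A.1 and the hypothesis give $\mu_{2N}(B_k)\le CAN^{q-1-b}$.

Let $E_k'\subset E_k$ be spanned by the first $2N$ eigenvectors of $B_k$. For numbers $0\le z_l'\le z_l$, we have $\prod_lz_l-\prod_lz_l'\le\sum_k(z_k-z_k')\prod_{l\ne k}z_l$. Therefore
$$
V(E)-V(E')\le\sum_k\sum_{j=2N+1}^{4N}\mu_j(B_k)\le CAN^{q-b}.\tag{2}
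$$

Fix a power of two $D\ge2$. By dominated convergence, there are subspaces of dimension $2^iD$, for some $i$, with $V_\infty-V(E)\le D^{q-b}$. Halve their dimensions $i$ times. Since $b>q$, the losses in (2) are bounded by a geometric series. We obtain subspaces of dimension $D$ with $V_\infty-V(E)\le CAD^{q-b}$. For these subspaces,
$$
D\mu_{2D}(\bar T_k)\le\sum_{j>D}\mu_j(\bar T_k)\le\operatorname{tr}\big((I-J_k)\bar T_k\big)\le V_\infty-V(E).
$$
Monotonicity in $j$ proves the claim for $j\ge4$. For $j<4$, use $\operatorname{tr}\bar T_k\le1$. $\square$

## B. Proof of Theorem 1

### B.1. A distribution concentrated near the truth

**Proposition B.1.** *Let $P$ be any probability measure with $\nu_j(P)\le Aj^{-b}$ for all $j$, where $b>1$. Put $m=n^{1/(b+1)}$. For each $f^*\in\mathscr F$, there is a distribution $\rho$ such that*
$$
n\int\|f-f^*\|_P^2\,\mathrm d\rho+\mathrm{KL}(\rho\|\Pi)\le Cd^*m,
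$$
*where $C$ depends only on $A,b,K,R,\xi$.*

*Proof.* Under $\rho$, the rank is $d^*$, which contributes at most $Cd^*$ to the divergence. The factors will be independent and centered at the true factors. Hence the mean of $f$ is $f^*$, and both the variances and the divergences add over $r$. It suffices to treat one component, with true factors $h_1,\dots,h_K$. We omit the index $r$.

*Construction.* For $k\in S\subset\{1,\dots,K\}$, define
$$
T_{S,k}=\int\prod_{l\notin S}h_l^2\prod_{l\in S\setminus\{k\}}\|\phi_l\|^2\;\phi_k\otimes\phi_k\,\mathrm dP,
\qquad
W_k=\sum_{S\ni k,\ |S|<b}nm^{-|S|}\,T_{S,k}.
$$
If $|S|<b$, apply Lemma A.2 to the maps indexed by $S$ and the measure $\prod_{l\notin S}(h_l/R)^2\,\mathrm dP$. The operators in its hypothesis are slices of $P$. Thus $\mu_j(T_{S,k})\le Cj^{-t}$, where $t=b-|S|+1>1$. Since $nm^{-|S|}=m^t$,
$$
\log\det(I+nm^{-|S|}T_{S,k})\le m\int_0^\infty\log(1+Cz^{-t})\,\mathrm dz\le Cm.
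$$
The function $T\mapsto\log\det(I+T)$ is subadditive on positive trace class operators. Therefore
$$
\operatorname{tr}\big((I+W_k)^{-1}W_k\big)\le\log\det(I+W_k)\le Cm.\tag{3}
$$

Let $(e_j)$ be an orthonormal eigenbasis of $W_k$, with eigenvalues $w_j$. Under $\rho$, let $\lambda_k$ have its prior law conditioned on $\lambda_k\ge m$. Given $\lambda_k$, let the coefficients of the $k$-th factor be independent with laws
$$
N\Big(\langle h_k,e_j\rangle,\ \frac1{\lambda_k(1+w_j)}\Big).
$$

*Divergence.* By (3), this factor contributes
$$
m+\frac{m+1}2\|h_k\|^2+\frac12\sum_j\Big(\log(1+w_j)-\frac{w_j}{1+w_j}\Big)\le Cm.
$$

*Variance.* The variance $v_k(x)$ of the $k$-th factor satisfies
$$
v_k(x)\le m^{-1}\langle\phi_k(x),(I+W_k)^{-1}\phi_k(x)\rangle\le m^{-1}\|\phi_k(x)\|^2\le m^{-1}.
$$
The variance of the product is $\sum_{S\ne\emptyset}\prod_{l\in S}v_l\prod_{l\notin S}h_l^2$. We multiply each term by $n$ and integrate with respect to $P$.

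If $|S|\ge b$, the result is at most $R^{2K}nm^{-|S|}\le R^{2K}m$. If $|S|<b$, choose any $k\in S$. The result is at most
$$
nm^{-|S|}\operatorname{tr}\big((I+W_k)^{-1}T_{S,k}\big)\le\operatorname{tr}\big((I+W_k)^{-1}W_k\big)\le Cm.
$$
Summing over $S$ completes the proof. $\square$

### B.2. The PAC-Bayesian step

Put
$$
D(f)=n\|f-f^*\|_n^2,\qquad L(f)=\frac1\beta\sum_i\{(y_i-f(x_i))^2-\epsilon_i^2\}.
$$
Since $\beta\ge4\sigma^2$, integration over the noise gives
$$
\mathrm E_\epsilon e^{-tL(f)}\le\exp\{-(t-t^2/2)D(f)/\beta\}\qquad(t>0).\tag{4}
$$
Thus $U=\int\exp\{3D/(8\beta)-3L/2\}\,\mathrm d\Pi$ has expectation at most one.

Write $\mathrm{KL}_n=\mathrm{KL}(\Pi_n\|\Pi)$. The variational inequality $\int g\,\mathrm d\rho-\mathrm{KL}(\rho\|\Pi)\le\log\int e^g\,\mathrm d\Pi$ yields
$$
\frac1{4\beta}\int D\,\mathrm d\Pi_n+\frac13\mathrm{KL}_n\le\frac23\log U+\int L\,\mathrm d\Pi_n+\mathrm{KL}_n.
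$$
The posterior minimizes $\int L\,\mathrm d\rho+\mathrm{KL}(\rho\|\Pi)$. Hence every $\rho$ that does not depend on the noise satisfies
$$
\mathrm E_\epsilon\Big[\frac1{4\beta}\int D\,\mathrm d\Pi_n+\frac13\mathrm{KL}_n\Big]\le\frac1\beta\int D\,\mathrm d\rho+\mathrm{KL}(\rho\|\Pi).\tag{5}
$$
Proposition B.1 for $P_n$ and Jensen's inequality prove part 2.

For part 1, take $\rho$ from Proposition B.1 for $P$ and average (5) over the design. This bounds $\mathrm E\int D\,\mathrm d\Pi_n$ and $\mathrm E\,\mathrm{KL}_n$ by $Cd^*m$.

The function $z_f=(f^M-f^*)^2/(4M^2)$ takes values in $[0,1]$, where $e^{-z}\le1-z/2$. Therefore
$$
\mathrm E\exp\Big\{\frac n2\int z_f\,\mathrm dP-\sum_iz_f(x_i)\Big\}\le1.
$$
Apply the variational inequality again and use $|f^M-f^*|\le|f-f^*|$. We obtain
$$
n\,\mathrm E\int\|f^M-f^*\|_P^2\,\mathrm d\Pi_n\le2\,\mathrm E\int D\,\mathrm d\Pi_n+8M^2\,\mathrm E\,\mathrm{KL}_n.
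$$
Jensen's inequality proves part 1. $\square$

## C. Proofs of Theorems 2 and 3

**Lemma C.1.** *For all $j,n\ge1$, we have $\mathfrak M_n(P)\ge\frac1{16}\min\{\nu_j(P),\sigma^2j/n\}$.*

*Proof.* We use Assouad's hypercube argument. Take a slice $T_{r,k,h}$ with eigenpairs $(\mu_i,e_i)$ and $\mu_j>0$. The functions $g_i=\mu_i^{-1/2}e_i\prod_{l\ne k}h_l$, for $i\le j$, are orthonormal in $L_2(P)$. Put
$$
\delta^2=\min\{\mu_j/j,\ \sigma^2/(4n)\},\qquad f_\omega=\delta\sum_{i\le j}\omega_ig_i\quad(\omega\in\{\pm1\}^j).
$$
The $k$-th factor of $f_\omega$ has squared norm at most $\delta^2j/\mu_j\le1$, so $f_\omega\in\mathscr F$.

Changing one sign changes the law of the data by Kullback–Leibler divergence $2n\delta^2/\sigma^2\le1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. For uniform $\omega$, the sign of $\langle\hat g,g_i\rangle_{L_2(P)}$ therefore differs from $\omega_i$ with probability at least $1/4$. The average risk is at least $j\delta^2/4$. Now take the supremum over slices. $\square$

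**Proof of Theorem 2.** Theorem 1 gives (b)⇒(d), and (d)⇒(a) is immediate.

*(a)⇒(b).* Suppose that $\mathfrak M_n(P)\le A'n^{-b/(b+1)}$. For large $j$, take $n=\lfloor(\sigma^2j/(32A'))^{b+1}\rfloor$. Then $16A'n^{-b/(b+1)}<\sigma^2j/n$. Lemma C.1 forces $\nu_j(P)\le16A'n^{-b/(b+1)}=O(j^{-b})$.

*(b)⇒(c).* By Proposition B.1 and Markov's inequality, the ball $\mathcal B$ of radius $Cm^{-b/2}$ around any $f^*\in\mathscr F$ satisfies $\rho(\mathcal B)\ge1/2$. Data processing gives
$$
\mathrm{KL}(\rho\|\Pi)\ge\tfrac12\log(1/\Pi(\mathcal B))-\log2,
$$
so $\Pi(\mathcal B)\ge e^{-C'm}$. At most $e^{C'm}$ such balls can be disjoint. Varying $n$ proves (c).

*(c)⇒(b).* For any slice $T$, the functions $g_i$ above show that $\mathscr F$ contains a $j$-dimensional $L_2(P)$ ball of radius $\sqrt{\mu_j(T)}$. Covering it at half that radius requires at least $2^j$ balls. Hence $j\le C\mu_j(T)^{-1/b}$. $\square$

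**Proof of Theorem 3.** Slices are dominated by the marginal operators, so the upper bound follows from Theorem 1 with $b=1/s$. Under independence, each $\Sigma_k$ has a positive multiple that is a slice. Lemma C.1 with $j\asymp n^{s/(1+s)}$ then gives the matching lower bound.

For a general $P$, put $a_k=1/s_k-1$ and assume $s_1=s$. Fix $N\ge1$. For $l\ge2$, let $J_l$ project onto the first
$$
D_l=\lceil\Lambda N^{a_1/a_l}\rceil
$$
eigenvectors of $\Sigma_l$, where $\Lambda\ge1$ will be chosen below. Then
$$
\int\|(I-J_l)\phi_l\|^2\,\mathrm dP\le C\Lambda^{-a_l}N^{-a_1}.
$$
Let $G=\{x:\|J_l\phi_l(x)\|^2\ge\kappa/2\text{ for all }l\ge2\}$. Since $\|\phi_l\|^2\ge\kappa$, Markov's inequality gives $P(G^c)\le\eta N^{-a_1}$. Here $\eta\to0$ as $\Lambda\to\infty$, uniformly in $N$ and in the joint distribution.

Split the integral defining $\Sigma_1$ as $\Sigma_G+\Sigma_{G^c}$. The second operator has trace at most $P(G^c)$, so $\mu_{N+1}(\Sigma_{G^c})\le\eta N^{-1-a_1}$. For a sufficiently large fixed $\Lambda$, Weyl's inequality gives
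$$
\mu_{2N}(\Sigma_G)\ge\mu_{3N}(\Sigma_1)-\mu_{N+1}(\Sigma_{G^c})\ge cN^{-1-a_1}.
$$
Apply Lemma A.1 with $Q=P$, $\psi_1=\phi_1$ and $\psi_l=J_l\phi_l$. Its operator $B$ dominates $(\kappa/2)^{K-1}\Sigma_G$, and its operator $T(u)$ is a slice. Consequently,
$$
\nu_N(P)\ge c\,N^{-1-a_1-\sum_{l\ge2}a_1/a_l}=c\,N^{-\bar b}.
$$
Lemma C.1 with $j=\lceil n^{1/(\bar b+1)}\rceil$ completes the proof. $\square$

## D. Proof of Theorem 4

We use three standard properties of Sobolev spaces (see Edmunds & Triebel, 1996).

* The embedding $H^\alpha(0,1)\to L_2(0,1)$ has singular values of order $j^{-\alpha}$, and so does the restriction $H^\alpha(\mathbb R)\to L_2(0,1)$.
* We have $\sum_{z\in\mathbb Z}\|h\|_{H^\alpha(z,z+1)}^2\le C\|h\|_{H^\alpha(\mathbb R)}^2$.
* For a smooth $\psi$ supported in $(0,1)$, we have $\|\sum_zc_z\psi(\cdot-z)\|_{H^\alpha(\mathbb R)}^2\le C\sum_zc_z^2$.

**Lemma D.1.** *Let $w\ge0$ be integrable, let $T_w$ be the operator on $H^\alpha(\mathbb R)$ with quadratic form $\int wh^2$, and let $t>1$.*

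1. *If $w(x)\lesssim(1+|x|)^{-t}$ and $t\ne2\alpha$, then $\mu_j(T_w)\lesssim j^{-\min\{t,2\alpha\}}$.*
2. *If $w(x)\gtrsim(1+|x|)^{-t}$, then $\mu_j(T_w)\gtrsim j^{-t}$.*
3. *If $w\gtrsim1$ on $[0,1]$, then $\mu_j(T_w)\gtrsim j^{-2\alpha}$.*

*Proof.* Fix $0<\eta<1$ and put $N_z=\lfloor\{(1+|z|)^{-t}/\eta\}^{1/(2\alpha)}\rfloor$. By the first property, $N_z$ linear constraints ensure
$$
\int_z^{z+1}h^2\le C(N_z+1)^{-2\alpha}\|h\|_{H^\alpha(z,z+1)}^2.
$$
By the second property, $\int wh^2\le C\eta\|h\|^2$ on a subspace of codimension at most
$$
\sum_zN_z\le\eta^{-1/(2\alpha)}\sum_{1+|z|\le\eta^{-1/t}}(1+|z|)^{-t/(2\alpha)}\le C\eta^{-1/\min\{t,2\alpha\}}.
$$
This proves part 1. For part 2, apply the third property to the span of $\psi(\cdot-z)$, $1\le z\le j$. Part 3 follows from the first property. $\square$

**Proof of Theorem 4.** Assume $s_1=s$, and put
$$
a_k=1/s_k-1,\qquad\gamma=1+\sum_k1/a_k,\qquad t_k=\gamma a_k.
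$$
Then $t_k>1/s_k$ and $t_k\ge t_1=\bar b$. Take any density satisfying
$$
p(x)\asymp\Big(1+\sum_k|x^{(k)}|^{a_k}\Big)^{-\gamma}.\tag{6}
$$
To find the $k$-th marginal, rescale $x^{(l)}$ by $(1+|x^{(k)}|^{a_k})^{1/a_l}$ for each $l\ne k$. The marginal density is of order
$$
(1+|x^{(k)}|^{a_k})^{-1-1/a_k}\asymp(1+|x^{(k)}|)^{-1/s_k}.
$$
In particular, the right side of (6) is integrable.

First let $b>1/s$. Choose the Matérn smoothness so that $2\alpha_k>t_k$ for $k\ge2$. Choose $2\alpha_1=b$ if $b<\bar b$, and $2\alpha_1>\bar b$ if $b=\bar b$. In all cases $2\alpha_k>1/s_k$, so parts 1 and 2 of Lemma D.1 verify Assumption 2.

A slice in the $k$-th factor has the form $T_w$, where
$$
w(x^{(k)})=\int p(x)\prod_{l\ne k}h_l(x^{(l)})^2\,\mathrm dx^{(l)}
\le C(1+|x^{(k)}|)^{-t_k}\prod_{l\ne k}\|h_l\|_{L_2(\mathbb R)}^2.
$$
The last product is bounded uniformly over slices. Part 1 of Lemma D.1 gives $\nu_j(P)\lesssim j^{-b}$, and Theorem 1 gives the upper bound on the risk.

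For $b=\bar b$, the lower bound is Theorem 3. For $b<\bar b$, fix $h_2,\dots,h_K$ of unit norm. The corresponding weight is bounded below on $[0,1]$. Part 3 of Lemma D.1 gives $\nu_j(P)\gtrsim j^{-b}$, and Lemma C.1 gives the lower bound.

For $b=1/s$, use any of the preceding constructions and replace $P$ by the product of its marginals. Finally, the Student density satisfies (6) with all $a_k=a$. In that case $1/s=a+1$ and $\bar b=a+K$. $\square$

## E. Proof of Theorem 5

**Exponents at most two.** Define the slices as $\mathrm E[Zv\otimes Zv]$ and $\mathrm E[Z^\top u\otimes Z^\top u]$, for $\|u\|,\|v\|\le1$. Lemma C.1 and Section B.2 apply without change. When $b\le2$, the operators $W_k$ in Proposition B.1 involve only singletons $S$, so Lemma A.2 is not needed.

The variance of $f(Z)$ under $\rho$ consists of two linear terms, controlled by (3), and a bilinear term of at most $m^{-2}\|Z\|_{\mathrm{HS}}^2$. Since $nm^{-2}\le m$, Proposition B.1 holds. The equivalence follows as in Section C.

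**Construction for larger exponents.** Put $a=b-2\in(0,1]$. Partition an orthonormal basis of $\ell_2$ into vectors $e_1,e_2,\dots$ and blocks $I_1,I_2,\dots$ with $|I_t|=2^t$. Let $Z$ take the values
$$
E_t=e_t\otimes e_t,\qquad F_t=2^{-t/2}\sum_{e\in I_t}e\otimes e,
$$
with probabilities $2^{-t-1}$ and $c_at^{-1-a}$ respectively. The constant $c_a$ makes the second family have total probability $1/2$.

**The minimax risk.** Every function in the class satisfies $|f(E_t)|\le R^2$ and $|f(F_t)|\le R^22^{-t/2}$. At the observed atoms with $t\le\log_2n$, estimate $f$ by the sample mean. Estimate it by zero elsewhere.

An atom with $t\le\log_2n$, probability $p$ and count $N$ contributes at most
$$
p\big\{\sigma^2\,\mathrm E[N^{-1}\mathbf 1_{N>0}]+R^4(1-p)^n\big\}\le(2\sigma^2+R^4)/n.
$$
The remaining atoms contribute $O(1/n)$ in total. Hence $\mathfrak M_n(P)=O(\log n/n)$.

**The Gaussian process estimator.** Put $m=n^{1/(3+a)}$ and $\ell=\log n$. Choose $t_0$ such that $nP(E_{t_0})\in[m/\ell^4,2m/\ell^4]$, and take $u=v=e_{t_0}$. Then $f^*$ equals one at $E_{t_0}$ and zero at all other atoms.

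Let $\Pi'$, $L'$ and $D'$ be the versions of $\Pi_n$, $L$ and $D$ that omit the observations at $E_{t_0}$. The statements about the data below hold with probability tending to one.

Given the rank and the scales, the values of $f$ at the atoms are independent under the prior. Put $\tau=\sum_r(\lambda_{r,1}\lambda_{r,2})^{-1}$. Conditioning further on the first factors shows that each value is $N(0,V)$, where $V/\tau$ is a convex combination of $\chi_1^2$ variables. In particular, given the rank and the scales, $\mathrm EV=\tau$ and $\mathrm EV^2\le3\tau^2$.

*Step 1: the normalizing constant.* Let $\rho$ be the prior conditioned on three events: $d=1$, both scales are at least $m$, and $|f|\le1/n$ at all atoms with $t\le m$. Given the first two, $V\le2$ with probability at least $1/2$. Each constraint in the third event thus has conditional probability at least $c/n$, and $\mathrm{KL}(\rho\|\Pi)\le Cm\ell$.

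The other atoms have total probability $O(m^{-a})$, and their values have second moments at most $m^{-2}$. Hence
$$
\mathrm E\int D'\,\mathrm d\rho\le1+Cnm^{-2-a}\le Cm,
$$
which also gives $\mathrm E|\int L'\,\mathrm d\rho|\le Cm$. Markov's inequality and the variational inequality yield
$$
\int e^{-L'}\,\mathrm d\Pi\ge e^{-Cm\ell}.\tag{7}
$$

*Step 2: the posterior selects a small variance.* Let $\mathcal A=\{\tau>\ell^6/m^2\}$. By Chernoff's inequality and a union bound, every $F_t$ with $t\le m\ell^2$ is observed $n_t\ge cm^2/\ell^4$ times. The Paley–Zygmund inequality gives $\Pr(V\ge\tau/2)\ge1/12$. For a rank and scales in $\mathcal A$, and for large $n$, prior expectation therefore gives
$$
\mathrm E\exp\{-n_tf(F_t)^2/(2\beta)\}=\mathrm E(1+n_tV/\beta)^{-1/2}\le23/24.
$$
By independence and (4) with $t=1$,
$$
\mathrm E_\epsilon\int_{\mathcal A}e^{-L'}\,\mathrm d\Pi\le(23/24)^{\lfloor m\ell^2\rfloor}.
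$$
Markov's inequality and (7) imply $\Pi'(\mathcal A)\le e^{-cm\ell^2}$.

*Step 3: the signal is missed.* Under $\Pi'$, the value $Y=f(E_{t_0})$ retains its prior law given the rank and the scales. It is a weighted sum of products of independent standard Gaussian variables. Hence
$$
\mathrm Ee^{\theta Y}=\prod_r\Big(1-\frac{\theta^2}{\lambda_{r,1}\lambda_{r,2}}\Big)^{-1/2}\le(1-\theta^2\tau)^{-1/2}\qquad(\theta^2\tau<1).
$$
Taking $\theta=\pm1/(2\sqrt\tau)$ and using Step 2, we obtain
$$
\Pi'(|Y|>1/2)\le5e^{-m/(4\ell^3)}.
$$

There are $O(m/\ell^4)$ omitted observations, and the sum of their squared responses is of the same order. Their likelihood factor $\exp\{-\sum(y_i-Y)^2/\beta\}$ is always at most one. It is at least $e^{-Cm/\ell^4}$ when $|Y|\le1/2$. Therefore
$$
\Pi_n(|Y|>1/2)\le10\exp\{Cm/\ell^4-m/(4\ell^3)\}\to0.
$$
It follows that $\tilde f(E_{t_0})\le3/4$ with probability tending to one. Since $f^*(E_{t_0})=1$, the risk is at least
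$$
cP(E_{t_0})\ge\frac{cm}{n\ell^4}=c\,n^{-b/(b+1)}(\log n)^{-4}.
$$

Finally, given any exponent $b'>2$, apply this construction with $2<b<\min\{b',3\}$. Then (a) holds with exponent $b'$ and (d) does not. $\square$
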